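\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\comp}{\operatorname{comp}}
\newcommand{\gnd}{\operatorname{gnd}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Ne}{\mathit{Ne}}
\newcommand{\Le}{\mathit{Le}}
\newcommand{\Bit}{\mathit{Bit}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{(#1)}}

\title{The Cost of Factorization in SCL(FOL)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
During conflict resolution, the SCL(FOL) calculus may merge literals that coincide under the current grounding, but it does not have to. This paper shows how much can depend on that choice.
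First, we encode the pigeonhole principle for $p=2^n$ pigeons as a Bernays-Sch\"onfinkel clause set of size $O(n^2)$. It has a regular refutation with $O(p^4)$ steps and fewer than $3p$ learned clauses, whose trail never holds more than 15 literals. If learned clauses are factorized exhaustively, every refutation needs a trail of $p/4$ literals and, over the input constants, $2^{\Omega(p)}$ learned clauses.
Second, with one unary function symbol, the gap in trail length is not bounded by any computable function of the input size.
Last, we construct unsatisfiable Bernays-Sch\"onfinkel clause sets of size $O(n^2)$ on which every refutation needs a trail of more than $2^{n-4}$ literals, however it propagates and factorizes.
\end{abstract}

\section{Introduction} \label{sec:introduction}

The SCL calculus~\cite{FW19} searches for a model on a trail of ground literals and learns non-ground clauses from the conflicts it meets. The length of the trail is a basic resource, because all clauses have to be matched against the trail. In their revised calculus SCL(FOL), Bromberger, Schwarz and Weidenbach~\cite{BSW23} keep the trail finite by a bound $\beta$, and they drop exhaustive propagation because it can make the trail exponentially long. They prove that all \emph{regular} runs terminate, learn only non-redundant clauses, and, for suitable $\beta$, decide the Bernays-Sch\"onfinkel (BS) fragment.

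Regular runs leave a second choice open. If two literals of the conflict clause become equal under the current grounding, the rule Factorize may unify them. Example~3 of~\cite{BSW23} shows one conflict from which two different non-redundant clauses can be learned, depending on this choice. The obvious policy is to factorize whenever possible. It corresponds to the removal of duplicate literals in propositional clause learning, it ensures that no learned clause is longer than the trail, and it keeps all the guarantees above. We call a run \emph{factorizing} if Factorize has been applied exhaustively by the time a clause is learned.

This paper asks what that policy costs, and how far the trail can be shortened when both propagation and factorization are used in the best possible way.

Our main result is that exhaustive factorization can turn a run that is polynomial in the number of ground atoms into one that is exponential in it. For $n\ge4$ and $p=2^n$ we define a BS clause set $N_n$ of size $O(n^2)$ with two constants. It states that $p$ pigeons fit into $p-1$ holes.
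\begin{itemize}
\item There is a regular refutation of $N_n$ with $O(p^4)$ steps, $3(p-1)$ learned clauses, and at most 15 literals on the trail. It needs neither restarts nor additional constants (Theorem~\ref{theo:short}).
\item Every factorizing refutation of $N_n$ needs a trail of at least $p/4$ literals. If it grounds with $d$ constants, it learns at least $2^{p/20-d}$ clauses (Theorem~\ref{theo:long}).
\end{itemize}
For the input constants, the last bound is doubly exponential in $n$, and no regular run on $N_n$ learns more than doubly exponentially many clauses. The lower bounds hold for all choices of decisions, propagations and conflicts. They also degrade slowly when factorization is relaxed: if up to $\mu$ literals of a learned clause may coincide under its grounding, they become $p/(4\mu)$ and $2^{p/20-\mu d}$.

The short refutation rests on a decision that contradicts the intended meaning of the clauses. It assumes that some pigeon $b$ is different from itself. Under this assumption, a lemma about arbitrarily many different pigeons has a false instance that mentions only $b$. The trail works with such collapsed instances, while conflict resolution derives the general lemmas. The final conflict does not depend on the assumption. Exhaustive factorization destroys this argument, because it copies the collapse from the grounding into the learned clause.

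Two further results concern the trail alone. With one unary function symbol, there are clause sets that have a regular refutation with trail length at most 14, while the trail length of their factorizing refutations has no computable bound (Theorem~\ref{theo:fol} and Corollary~\ref{cor:fol}). On the other hand, no policy keeps the trail short on all BS inputs. There are unsatisfiable clause sets of size $O(n^2)$ with $n2^n$ ground atoms for which every refutation puts more than $2^{n-4}$ literals on the trail at once (Theorem~\ref{theo:unavoidable}). So the exponential trail growth that motivates the regularity notion of~\cite{BSW23} cannot be removed in general by weakening that notion further.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:rules} recalls the calculus and contains the constructions and proofs. Section~\ref{sec:conclusion} describes the scope of the results.

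\section{Related Work} \label{sec:related}

SCL was introduced by Fiori and Weidenbach~\cite{FW19}. Regularity without exhaustive propagation comes from SCL with theory constraints~\cite{BFW20}, and the version studied here is the one of~\cite{BSW23}. Its main properties have since been verified in Isabelle/HOL~\cite{BDW23}, and a watched literal scheme is available for first-order propagation and conflict detection~\cite{BBGLSW26}.

Later work on the strength of the calculus has produced simulations. Bromberger, Jain and Weidenbach~\cite{BJW23} simulate ground superposition under the strategy given by its model operator. Briefs and Weidenbach~\cite{BW26} define a calculus for non-ground learning in SMT that simulates both SCL(FOL) and resolution. They also keep Factorize optional and point out, with reference to~\cite[Example~3]{BSW23}, that its use affects the non-ground conflict clause. These two observations are the closest predecessors of our main result. We know of no earlier bound on the effect of this choice on a whole refutation.

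Navarro P\'erez and Voronkov~\cite{NV08} show that non-ground resolution can be exponentially shorter than ground resolution on BS clauses. Their binary counter serves in~\cite{BSW23} to illustrate delayed propagation, and we borrow its encoding of the successor relation. Weidenbach~\cite{W19} notes that a satisfiable variant of the counter forces an exponentially large ground model. For unsatisfiable inputs, the long trails in the examples of~\cite{BSW23} come from exhaustive propagation. Our bounds make no assumption on propagation.

The pigeonhole principle is hard for propositional resolution~\cite{H85}, but it becomes easy when lemmas may be reused under symmetries~\cite{K85,U99}. Szeider~\cite{S05} extends such reuse to non-injective maps. The induction behind our short refutation is of this kind, with first-order variables providing the symmetry. What we add is a way to carry it out in a regular run on a trail of constant length.

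The lower bounds adapt standard propositional tools: families of extendable partial assignments~\cite{AD08}, random restrictions that remove wide clauses~\cite{BP96}, and the width of Tseitin formulas~\cite{T68,BW01}. These tools do not apply to SCL directly. A learned clause can have exponentially many ground instances, and these can be much longer than the trail. Indeed, Theorem~\ref{theo:short} refutes a clause set of large ground width on a short trail.

\section{Preliminaries} \label{sec:prelim}

We work in first-order logic without equality and use the notation of~\cite{BSW23}. Clauses are multisets of literals, $\bot$ is the empty clause, and $\comp(L)$ is the complement of $L$. A BS clause set has no function symbols other than constants. The size of a clause set is its number of symbol occurrences. Most general unifiers are idempotent and introduce no new variables or symbols. A \emph{closure} $C\cdot\sigma$ pairs a clause with a grounding substitution.

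A \emph{trail} $\Gamma$ is a sequence of ground literals with pairwise different atoms. A ground literal is \emph{false} in $\Gamma$ if its complement occurs in $\Gamma$, and \emph{undefined} if its atom does not occur. A ground clause is false if all its literals are. We say that $\Gamma$ \emph{falsifies} a clause if the clause is false in $\Gamma$ under some grounding.

For an input set $N$, a \emph{ground instance} is always an instance over the symbols of $N$, and $\gnd(N)$ is the set of ground instances of its clauses. In the lower bounds, the groundings used by a run may contain additional symbols. Such symbols never enter the clause part of a closure, since only unifiers are applied to it.

We use one result from proof complexity. Let $\mathcal G=(V,E)$ be a graph and $\chi\colon V\to\{0,1\}$. The \emph{Tseitin formula} of $(\mathcal G,\chi)$ has one atom per edge. For each vertex $v$, it contains the clauses over the edges at $v$ which state that their sum is $\chi(v)$ modulo two. It is unsatisfiable if $\sum_v\chi(v)$ is odd. Let $e(\mathcal G)$ be the least number of edges leaving a set $V'\subseteq V$ with $|V|/3\le|V'|\le2|V|/3$.

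\begin{theorem}[Ben-Sasson and Wigderson~\cite{BW01}] \label{theo:bw}
If $\mathcal G$ is connected and $\sum_v\chi(v)$ is odd, then every refutation of the Tseitin formula by propositional resolution and weakening contains a clause with at least $e(\mathcal G)$ different literals.
\end{theorem}

\section{SCL Rules and Bounds} \label{sec:rules}

A state of SCL(FOL)~\cite{BSW23} consists of a trail $\Gamma$, the input clauses $N$, the learned clauses $U$, a ground literal $\beta$, the number of decisions on the trail, and a status. The status is $\top$ or a closure, whose clause is called the \emph{conflict clause}. Literals are compared with $\beta$ in a fixed total order on ground atoms in which every atom has finitely many predecessors. A run starts with an empty trail, $U=\emptyset$ and status $\top$. The following rules apply when the status is $\top$.

\begin{description}
\item[Propagate] Let $C_0\lor C_1\lor L\in N\cup U$, and let $\sigma$ ground it to literals below $\beta$. Suppose that $C_0\sigma$ is false, $L\sigma$ is undefined, and every literal of $C_1\sigma$ equals $L\sigma$. Append $L\sigma$ to the trail with the annotation $(C_0\lor L)\delta\cdot\sigma$, where $\delta$ is the mgu of $L$ and the literals of $C_1$.
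\item[Decide] Append as a decision an undefined ground literal below $\beta$ that is an instance of a literal in $N\cup U$.
\item[Conflict] If $D\in N\cup U$ and $D\sigma$ is false, set the status to $D\cdot\sigma$.
\item[Grow] Increase $\beta$ and empty the trail.
\end{description}

\noindent
The other rules resolve a conflict.

\begin{description}
\item[Skip] With status $D\cdot\sigma$, remove the last trail literal if its complement is not in $D\sigma$.
\item[Factorize] If $L\sigma=L'\sigma$, replace the status $(D\lor L\lor L')\cdot\sigma$ by $(D\lor L)\eta\cdot\sigma$, where $\eta=\mgu(L,L')$.
\item[Resolve] Let the status be $(D\lor L')\cdot\sigma$, and let the last trail literal be $L\delta=\comp(L'\sigma)$ with annotation $(C\lor L)\cdot\delta$, renamed apart. Set the status to $(D\lor C)\eta\cdot\sigma\delta$, where $\eta=\mgu(L,\comp(L'))$. The trail does not change.
\item[Backtrack] Let the status be $D\cdot\sigma$, and let the last trail literal be a decision whose complement occurs exactly once in $D\sigma$. Add $D$ to $U$ and set the status to $\top$. The new trail is the shortest prefix that falsifies $D$, without its last literal.
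\end{description}

As in the examples of~\cite{BSW23}, the shortest prefix in Backtrack may be the whole trail. A run is \emph{regular} if Conflict is applied whenever possible and no decision makes it applicable. A \emph{refutation} is a run that reaches the conflict clause $\bot$. Our lower bounds hold for all refutations, regular or not. The refutations we construct are regular and do not use Grow.

\begin{definition}[Trail Length and Multiplicity] \label{def:measures}
The \emph{trail length} of a finite run is the largest number of literals on any of its trails. Its \emph{multiplicity} is the least $\mu\ge1$ such that, whenever Backtrack is applied with status $D\cdot\sigma$, no literal occurs more than $\mu$ times in $D\sigma$. The run is \emph{factorizing} if $\mu=1$.
\end{definition}

The definition restricts only the learned clauses. It does not matter whether a factorizing run applies Factorize after each Resolve step or just before Backtrack. For every status $D\cdot\sigma$, the clause $D\sigma$ is false in the current trail. Hence, in a run with trail length $\ell$ and multiplicity $\mu$, every learned clause has at most $\mu\ell$ literals.

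We now define the clause sets of the main result. Let $n\ge4$, $p=2^n$ and $m=p-1$. The numbers $0,\dots,m$ are written in binary as $n$-tuples over the constants $0$ and $1$, and $x,y$ stand for disjoint $n$-tuples of distinct variables. The $n$ \emph{successor patterns} are
\[
u=(z_1,\dots,z_{i-1},0,1,\dots,1),\qquad u^+=(z_1,\dots,z_{i-1},1,0,\dots,0)\qquad(1\le i\le n).
\]
Their ground instances are exactly the pairs $(j,j+1)$ with $0\le j<m$.

\begin{definition}[Pigeonhole Clauses] \label{def:php}
Take the following clauses, where $(u,u^+)$ ranges over the successor patterns and $P$, $\Ne$, $\Le$ have arity $2n$:
\[
\begin{array}{rl}
(1)& P(x,0)\\
(2)& \neg\Ne(x,y)\lor\neg\Ne(y,x)\lor\neg P(x,u)\lor\neg P(y,u)\lor P(x,u^+)\lor P(y,u^+)\\
(3)& \neg\Le(0,x)\lor\neg P(x,m)\\
(4)& \Le(x,x)\\
(5)& \neg\Le(u^+,y)\lor\Le(u,y)\\
(6)& \neg\Le(u^+,y)\lor\Ne(u,y)\\
(7)& \neg\Le(u^+,y)\lor\Ne(y,u)
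\end{array}
\]
Add to each clause the literal $\neg\Bit(z)$ for each of its variables $z$, where $\Bit$ is unary. The set $N_n$ consists of the resulting clauses and the units $\Bit(0)$ and $\Bit(1)$.
\end{definition}

The set $N_n$ has $4n+5$ clauses and size $O(n^2)$. The pigeons are $0,\dots,m$ and the holes are $0,\dots,m-1$. The atom $P(x,j)$ says that the hole of pigeon $x$ is at least $j$, while $\Ne$ and $\Le$ stand for $\ne$ and $\le$. Thus (2) says that two different pigeons are not both in hole $u$.

The short refutation learns three kinds of clauses. For a set $X$ of disjoint variable tuples, let $\Delta[X]$ be the disjunction of $\neg\Ne(x,x')$ over all ordered pairs of different $x,x'\in X$. Define
\begin{align*}
F_j[X]&=\Delta[X]\lor\textstyle\bigvee_{x\in X}P(x,j) &&\text{for }|X|=j+1,\\
G_j[y,X]&=\neg P(y,j)\lor F_{j+1}[X\cup\{y\}] &&\text{for }|X|=j+1,\ y\notin X,\\
Q_t[X]&=\Delta[X]\lor\textstyle\bigvee_{x\in X}\neg\Le(t,x) &&\text{for }|X|=p-t.
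\end{align*}
The clause $F_j$ says that among $j+1$ different pigeons, one is in a hole that is at least $j$. In particular, $F_0$ is clause~(1). The clause $Q_t$ says that there are no $p-t$ different pigeons whose numbers are all at least $t$.

\begin{example}[Collapsed Instances]
The trail $\Ne(b,b),\neg P(b,j)$ falsifies $F_j[X]$, however large $j$ is, by grounding every tuple to $b$. Exhaustive factorization under this grounding gives $\neg\Ne(x,x)\lor P(x,j)$ for $j\ge1$, which says nothing when $\Ne$ means $\ne$. Without factorization, Resolve can be applied $j+1$ times to the single trail literal $\neg P(b,j)$, if that literal was propagated. Each application uses a fresh copy of the annotation, and the tuples in $X$ stay distinct.
\end{example}

\begin{theorem}[Refutation on a Constant Trail] \label{theo:short}
Let $\beta$ be larger than all ground atoms of $N_n$. Then $N_n$ has a regular refutation over its own constants with trail length at most $15$, with $3m$ learned clauses, and with $O(p^4)$ steps.
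\end{theorem}

\begin{proof}
Let $a=m$ and $b=m-1$. The run starts by propagating the two $\Bit$ units and instances of (4), (6) and (7), and then makes one decision. This gives
\[
\Gamma_0=\Bit(0),\ \Bit(1),\ \Le(a,a),\ \Ne(b,a),\ \Ne(a,b),\ \Ne(b,b)^1.
\]
The prefix $\Gamma_0$ stays on the trail until the last conflict. All $\neg\Bit$ literals are therefore false under all groundings, and we omit them from the notation. Before each Backtrack step, syntactically identical literals are merged by Factorize, including $\neg\Bit$ literals. All other uses of Factorize are stated explicitly.

In every propagation below, only one literal of the clause is grounded to the propagated literal, so Propagate merges nothing. Every decision is an instance of a literal of $N_n$: the literal $\Ne(b,b)$ comes from~(6), the literals $\Le(t,\cdot)$ with $t<m$ from~(5), and the $P$-literals of either sign from (1)--(3). To check regularity, we use two properties of all trails in the run.
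\begin{enumerate}
\item[(a)] The predicates $\Bit$, $\Le$ and $\Ne$ occur only positively. So the $\Bit$ units and (4)--(7) are never falsified.
\item[(b)] The only literal of the form $\Ne(c,c)$ is $\Ne(b,b)$. So in a false instance of $\Delta[X]$, each value other than $b$ is taken by at most one tuple.
\end{enumerate}
The trail $\Gamma_0$ defines no $P$-atom and no atom $\Le(t,\cdot)$ with $t<m$. Hence it falsifies no input clause, no $F_j$, no $G_j$, and no $Q_t$ with $t<m$. Note also that if a trail falsifies no clause, neither do its prefixes.

\step{Learning $G_j$}
For $j=0,\dots,m-1$, the run performs this step and the next one. At the start, the trail is $\Gamma_0$ and the learned clauses are $F_1,\dots,F_j$ and $G_0,\dots,G_{j-1}$. Two decisions give
\[
\Gamma_1=\Gamma_0,\ \neg P(b,j+1)^2,\ \neg P(a,j+1)^3,
\]
and a further decision adds $P(a,j)^4$. No clause is falsified. Indeed, $F_i$ with $i\le j$ needs a trail literal $\neg P(\cdot,i)$, and $G_i$ with $i<j$ needs a trail literal $P(\cdot,i)$. Clause~(3) needs $\Le(0,\cdot)$. Clause~(2) needs $x=y=a$, which (b) excludes.

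Propagate $\neg P(b,j)$ from~(2) with $x\mapsto b$, $y\mapsto a$, $u\mapsto j$. Apply Conflict to $F_j[X]$ with all tuples grounded to $b$. Resolve each of the $j+1$ literals $P(x,j)$. The conflict clause becomes
\[
\Delta[X]\lor\bigvee_{x\in X}\bigl(\neg\Ne(x,y_x)\lor\neg\Ne(y_x,x)\lor\neg P(y_x,j)\lor P(x,j+1)\lor P(y_x,j+1)\bigr),
\]
where the $y_x$ are fresh tuples grounded to $a$. Factorize the literals $\neg P(y_x,j)$. This identifies all $y_x$ with one tuple $y$ and yields $G_j[y,X]$. Skip the propagated literal. The ground conflict clause contains $\neg P(a,j)$ once, so Backtrack applies. Since $\Gamma_1$ has no positive $P$-literal, it does not falsify $G_j$. The new trail is $\Gamma_1$.

\step{Learning $F_{j+1}$}
Propagate $\neg P(b,j)$ again, this time from $G_j[y,X']$. Here $y$ and $j$ tuples of $X'$ are grounded to $b$, and the remaining tuple of $X'$ to $a$. All other literals of this instance are false in $\Gamma_1$. Apply Conflict to $F_j[X]$ with all tuples grounded to $b$, and resolve each literal $P(x,j)$. The result is
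\[
\Delta[X]\lor\bigvee_{x\in X}F_{j+1}[X_x\cup\{x\}],
\]
where each $X_x$ is a fresh copy of $X'$. Now apply Factorize to literals $P(\cdot,j+1)$ as follows. Identify all tuples grounded to $a$ with one tuple $y$. For each $x\in X$, identify the $j$ other tuples of $X_x$ one by one with the $j$ tuples of $X\setminus\{x\}$. This is allowed because all these tuples are grounded to $b$. Every set $X_x\cup\{x\}$ becomes $X\cup\{y\}$, so the conflict clause becomes $F_{j+1}[X\cup\{y\}]$.

Skip the propagated literal. The ground conflict clause contains $P(a,j+1)$ once, so Backtrack applies. The instance with all tuples grounded to $b$ is false already in $\Gamma_0,\neg P(b,j+1)$. Hence the new trail is $\Gamma_0$.

\step{Learning $Q_0$}
Once $F_m$ is learned, decide $\Le(0,b)$ and then $\Le(0,a)$, and propagate $\neg P(a,m)$ from~(3). No clause is falsified: (2), (3) and the $G_j$ need a positive $P$-literal on the trail, $F_j$ with $j<m$ needs $\neg P(\cdot,j)$, and $F_m$ would need all its tuples grounded to $a$, contrary to~(b).

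Propagate $\neg P(b,m)$ from~(3). Apply Conflict to $F_m[X]$ with one tuple grounded to $a$ and the others to $b$. Resolve all $P$-literals and skip the two propagated literals. This replaces each $P(x,m)$ by $\neg\Le(0,x)$ and gives $Q_0[X]$. The ground conflict clause contains $\neg\Le(0,a)$ once, and $\Gamma_0,\Le(0,b)$ falsifies $Q_0$. So Backtrack returns to $\Gamma_0$.

\step{Learning $Q_{t+1}$}
For $t=0,\dots,m-2$, proceed as follows; note that $t<b$. Decide $\Le(t+1,b)$ and then $\Le(t+1,a)$. Propagate
\[
\Ne(t,a),\quad\Ne(t,b),\quad\Ne(a,t),\quad\Ne(b,t),\quad\Le(t,a),\quad\Le(t,t)
\]
from (6), (6), (7), (7), (5) and (4). No $P$-atom is defined, nor is any atom $\Le(t',\cdot)$ with $t'<t$. So only $Q_t$ could be falsified. But its $p-t\ge3$ tuples would have to take values in $\{t,a\}$, contrary to~(b).

Propagate $\Le(t,b)$ from~(5). The trail now has 15 literals. Apply Conflict to $Q_t[X]$ with one tuple $y$ grounded to $t$, one to $a$, and the others to $b$. Work through the seven propagated literals from right to left, resolving all occurrences and then skipping. The step with~(4) removes $\neg\Le(t,y)$ and instantiates $y$ to $t$. For each $x\in X\setminus\{y\}$, the other steps replace each of $\neg\Le(t,x)$, $\neg\Ne(x,t)$ and $\neg\Ne(t,x)$ by $\neg\Le(t+1,x)$. After identical literals are merged, the conflict clause is $Q_{t+1}[X\setminus\{y\}]$. Its grounding contains $\neg\Le(t+1,a)$ once, and $\Gamma_0,\Le(t+1,b)$ falsifies it. So Backtrack returns to $\Gamma_0$.

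\step{The last conflict}
The last learned clause is
\[
Q_b[\{x,y\}]=\neg\Ne(x,y)\lor\neg\Ne(y,x)\lor\neg\Le(b,x)\lor\neg\Le(b,y).
\]
Propagate $\Le(b,a)$ from~(5). By~(b), no clause is falsified. Propagate $\Le(b,b)$ from~(4), and apply Conflict to $Q_b$ with $x\mapsto b$, $y\mapsto a$. The only decision on the trail is $\Ne(b,b)$. Its complement occurs neither in the ground conflict clause nor in a grounded annotation. So this decision is skipped, all literals of the conflict clause are resolved, including the $\neg\Bit$ literals, and the run reaches $\bot$.

\medskip
The run learns $2m+1+(m-1)=3m$ clauses, each with $O(p^2)$ literals. Each conflict takes $O(p)$ Resolve steps. Its conflict clauses thus receive $O(p^3)$ literals in total, which also bounds its number of Factorize steps. Altogether there are $O(p^4)$ steps.
\end{proof}

The proof uses two features of the calculus in~\cite{BSW23} besides optional factorization. Propagation is delayed, since clause~(1) alone could propagate $p$ literals. Moreover, Backtrack considers all groundings of the learned clause, and this is what clears the trail after each round.

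Next we turn to the lower bounds. The main step is to show that some learned clause has a ground instance that mentions many pigeons. Intermediate conflict clauses may be arbitrarily long, so the argument must not depend on them.

\begin{definition}[Readings] \label{def:reading}
A \emph{reading} of a clause set consists of a set of pigeons, a set of $h$ holes, and, for each ground atom, either a \emph{fixed} truth value or a pigeon, called its \emph{owner}, together with a set of holes. A \emph{placement} is an injective partial map from pigeons to holes. It evaluates all fixed atoms and all atoms whose owner it places. An atom of the second kind is true iff its owner is placed in its set of holes.

A ground clause is \emph{safe} if no placement makes all its literals false. Its \emph{weight} is zero if it contains a literal that is fixed to true. Otherwise its weight is the number of different owners of its atoms.
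\end{definition}

\begin{lemma}[Heavy Instances] \label{lem:heavy}
Consider a reading of $N$ with $h$ holes and an integer $w$ with $1\le w\le h/2$. Suppose that all clauses of $\gnd(N)$ are safe and have weight at most $w$. Then every refutation of $N$ learns a clause that has a ground instance of weight greater than $w$.
\end{lemma}

\begin{proof}
Consider a run in which all ground instances of learned clauses have weight at most $w$. We show by induction along the run that whenever conflict resolution ends, with a learned clause or with $\bot$, all ground instances of its last conflict clause are safe. As $\bot$ is not safe, the run is then not a refutation.

Let $D_0,\dots,D_s$ be the successive conflict clauses, and assume that a placement $\pi$ makes a ground instance of $D_s$ false. This instance has no literal fixed to true, so it has at most $w$ owners. We restrict $\pi$ to these owners. Call a ground literal \emph{dead} if it is false under every placement that extends $\pi$ and evaluates it. All literals of the chosen instance of $D_s$ are dead. Since $w+1\le h$, every literal is evaluated by some extension of $\pi$. Thus a literal and its complement are never both dead. We claim:
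\begin{quote}
$(*)$ If the ground clause $C\lor L$ is safe and has weight at most $w$, and all literals of $C$ are dead, then $\comp(L)$ is dead.
\end{quote}
If $C\lor L$ has a literal fixed to true, that literal must be $L$, and the claim holds. Otherwise, let $\pi'\supseteq\pi$ evaluate $L$. Restrict $\pi'$ to $\dom(\pi)$ and the owner of $L$, if it has one. Then extend it to all owners in $C\lor L$. This is possible because at most $2w\le h$ pigeons are involved. The resulting placement makes $C$ false, so by safety it makes $L$ true. It agrees with $\pi'$ on $L$, which proves $(*)$.

We now show for $i=s,\dots,0$ that $D_i$ has a ground instance in which all literals are dead. Skip does not change the clause. If Factorize with unifier $\eta$ leads from $D_i$ to $D_{i+1}$, then $D_i\eta$ and $D_{i+1}$ have the same set of literals. For Resolve, let $D_i=D\lor L'$ and $D_{i+1}=(D\lor C)\eta$, where $C\lor L$ is the annotation. Let all literals of $D_{i+1}\theta$ be dead, and extend $\theta$ so that it also grounds $L\eta$. The clause $(C\lor L)\eta\theta$ has the same set of literals as a ground instance of an input clause or of a clause learned earlier. So it is safe and has weight at most $w$. By $(*)$, the literal $L'\eta\theta=\comp(L\eta\theta)$ is dead. Hence all literals of $D_i\eta\theta$ are dead.

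Finally, $D_0$ is an input clause or was learned earlier. Its instance with only dead literals is therefore safe, hence non-empty, and has weight at most $w$. By $(*)$, the complement of any of its literals is dead as well, a contradiction.
\end{proof}

\begin{lemma}[Variables of Learned Clauses] \label{lem:vars}
In a run on $N_n$ that has multiplicity $\mu$ and grounds with a set of $d$ constants, every learned clause has at most $\mu d$ variables.
\end{lemma}

\begin{proof}
Call a BS clause \emph{sorted} if it has no positive $\Bit$ literal and contains $\neg\Bit(z)$ for each of its variables $z$. All clauses of $N_n$ except the two $\Bit$ units are sorted. The property is preserved by substituting variables or constants and by merging identical literals. A resolvent of two sorted clauses keeps all their $\Bit$ literals, so it is sorted. Resolving a sorted clause with a $\Bit$ unit removes only a literal that is ground after unification. Hence every learned clause is sorted or is a $\Bit$ unit.

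Let $D\cdot\sigma$ be the status at a Backtrack step. The literals $\neg\Bit(z)\sigma$, for the variables $z$ of $D$, take at most $d$ values, and each value occurs at most $\mu$ times.
\end{proof}

\begin{theorem}[Cost of Factorization] \label{theo:long}
Let $n\ge4$, and consider any refutation of $N_n$ with multiplicity $\mu$.
\begin{enumerate}
\item Its trail length is at least $p/(4\mu)$, whatever symbols its groundings use.
\item If it grounds with a set of $d$ constants, it learns at least $2^{p/20-\mu d}$ clauses.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=p/4$, and divide the numbers $0,\dots,m$ into $r$ groups of four. In each group, choose two different members, a \emph{low} and a \emph{high} one, uniformly at random and independently of the other groups. For $0\le i<r$, give hole $i$ to the low member of group $i$, and hole $3r-1+i$ to its high member. The other $2r$ numbers are \emph{free}.

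Each outcome defines a reading. Its pigeons are the free numbers, and its holes are the $h=2r-1$ unused holes $r,\dots,3r-2$. All $\Bit$ atoms are fixed to true, and $\Le$ and $\Ne$ are fixed according to $\le$ and $\ne$. If $c$ is low or high, then $P(c,j)$ is fixed, and it is true iff the hole of $c$ is at least $j$. If $c$ is free, then $P(c,j)$ is fixed to true for $j\le r$ and to false for $j\ge3r-1$. For $r<j<3r-1$, it is owned by $c$ and is true for the holes that are at least $j$.

A clause of $\gnd(N_n)$ mentions at most two numbers as first arguments of $P$, so its weight is at most two. Any placement of its owners extends to all free numbers among these. Each of the numbers then has its own hole in $\{0,\dots,m-1\}$, and all atoms of the clause have their intended meaning. So the clause is true, and therefore safe.

Lemma~\ref{lem:heavy} applies with $w=r-1$. For every outcome, some learned clause has a ground instance of weight at least $r$. Such a clause has at least $r$ literals. Thus $\mu\ell\ge r$ for the trail length $\ell$, which is the first claim.

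For the second claim, fix a ground clause $C$. Call a literal \emph{inner} if its atom is $P(c,j)$ with $r<j<3r-1$. This notion does not depend on the outcome. Each group has two free members. So if $C$ has weight at least $r$ for some outcome, it contains inner literals for members of at least $r/2$ groups. Select one such literal for each of these groups. A positive inner literal is fixed to true if its number $c$ is high, and a negative one if $c$ is low. These events have probability $1/4$ each and are independent for the selected literals. Hence
\[
\Pr[\,C\text{ has weight at least }r\,]\le(3/4)^{r/2}.
\]
By the union bound, the learned clauses together have at least $(4/3)^{p/8}$ ground instances over $\{0,1\}$. This number exceeds $2^{p/20}$, because $(4/3)^5>4$. By Lemma~\ref{lem:vars}, each learned clause has at most $2^{\mu d}$ such instances.
\end{proof}

In particular, a factorizing refutation over the constants of $N_n$ learns at least $2^{2^n/20-2}$ clauses. The bound stays doubly exponential in $n$ as long as $\mu d\le p/40$. It is optimal up to a polynomial in the exponent, for the following reason. When a regular run applies Backtrack, its trail falsifies the new clause but no earlier one; see the proofs of Lemma~11 and Theorem~13 in~\cite{BSW23}. So these trails are pairwise different as sets. Since $N_n$ has $3p^2+2$ ground atoms, a regular run over its constants learns at most $3^{3p^2+2}$ clauses.

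For BS clause sets, the number of ground atoms limits the gap in trail length to one exponential. A single function symbol removes this limit. Let $M$ be a deterministic counter machine~\cite{M67} that starts in state $q_0$ with all registers zero. Its output is the content of the first register when it halts. We write numbers as terms over $0$ and $s$, and describe $M$ by the unit $R_{q_0}(0,\dots,0)$ and the following clauses:
\[
\begin{array}{ll}
\neg R_q(\dots,x_i,\dots)\lor R_{q'}(\dots,s(x_i),\dots)&\text{for an increment,}\\
\neg R_q(\dots,0,\dots)\lor R_{q'}(\dots,0,\dots)&\text{for the zero branch of a test,}\\
\neg R_q(\dots,s(x_i),\dots)\lor R_{q''}(\dots,x_i,\dots)&\text{for its decrementing branch,}\\
\neg R_q(x_1,\dots)\lor\Out(x_1)&\text{for the halting state.}
\end{array}
\]
The set $N_M$ contains these clauses, the clauses (1), (2) and (4)--(7), and
\[
(3')\quad\neg\Out(u)\lor\neg\Le(0,x)\lor\neg P(x,u).
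\]
Here $x$, $y$ and $u$ are single variables, $u^+$ is $s(u)$, and there are no $\Bit$ literals.

\begin{theorem}[Trail Length with a Function Symbol] \label{theo:fol}
Let $M$ halt with output $m\ge4$. For every sufficiently large $\beta$, the set $N_M$ has a regular refutation with trail length at most $14$. Every refutation of $N_M$ with multiplicity $\mu$ has trail length greater than $m/(2\mu)$.
\end{theorem}

\begin{proof}
Let $A_0,\dots,A_{k-1}$ be the atoms of the successive configurations of $M$, and let $A_k=\Out(m)$. They are pairwise different, because $M$ is deterministic and halts.

For $i=1,\dots,k$, start from the empty trail and decide $\neg A_i$, which is an instance of a literal of $N_M$. This falsifies no clause, since the only clauses without a negative literal are (1), (4) and the units $A_0,\dots,A_{i-1}$. Propagate $A_{i-1}$ from its unit clause, and apply Conflict to the machine clause with the instance $\neg A_{i-1}\lor A_i$. Then Resolve, Skip and Backtrack learn the unit $A_i$ and empty the trail.

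Now follow the run of Theorem~\ref{theo:short} with $p=m+1$. Propagate $\Out(m)$ in place of the two $\Bit$ units, and use $(3')$ in place of~(3). That run did not depend on $p$ being a power of two. Each machine clause and each unit $A_i$ has a positive literal whose predicate no longer occurs negatively on the trail, so none of them is falsified. The clauses $Q_t$ carry the additional literal $\neg\Out(m)$, which is false throughout and is resolved in the last conflict. The run is therefore regular, and its trail length is at most 14.

For the lower bound, take the reading with all natural numbers as pigeons and with the holes $0,\dots,m-1$. Fix $A_0,\dots,A_k$ to true and all other $R_q$- and $\Out$-atoms to false. Fix $\Le$ and $\Ne$ according to $\le$ and $\ne$. Let $P(c,j)$ be owned by $c$ and true for the holes that are at least $j$. All clauses of $\gnd(N_M)$ are safe and have weight at most two. By Lemma~\ref{lem:heavy} with $w=\lfloor m/2\rfloor$, some learned clause has more than $m/2$ literals.
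\end{proof}

\begin{corollary}[No Computable Bound] \label{cor:fol}
There is no computable function $g$ such that every clause set of size $k$ that has a regular refutation with trail length at most $14$ also has a factorizing refutation with trail length at most $g(k)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{theo:fol}, the output of every halting machine $M$ would be at most $\max(3,2g(k))$, where $k$ is the size of $N_M$. Every machine can be modified to count its steps in a new first register. The bound would then decide the halting problem.
\end{proof}

It remains to ask whether a good use of Propagate and Factorize always gives a short trail. The answer is no, already for BS. We construct clause sets in which different literals of a derived clause cannot collapse under any grounding.

\begin{definition}[Parity Clauses] \label{def:parity}
Let $n\ge3$, and let $T_1,\dots,T_n$ be predicates of arity $n$, with indices taken modulo $n$. For a tuple $v$ indexed by the positions other than $i$, let $v^0$ and $v^1$ result from inserting $0$ and $1$ at position $i$. Let $\operatorname{Par}(i,v,c)$ be the eight clauses of four literals that express
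\[
T_{i-1}(v^0)\oplus T_{i-1}(v^1)\oplus T_i(v^0)\oplus T_i(v^1)=c.
\]
The set $N^\oplus_n$ consists of $\operatorname{Par}(1,(0,\dots,0),1)$ and, for $2\le i\le n$, of
\[
\operatorname{Par}\bigl(1,(0,\dots,0,1,z_{i+1},\dots,z_n),0\bigr)\quad\text{and}\quad
\operatorname{Par}\bigl(i,(z_1,\dots,z_{i-1},z_{i+1},\dots,z_n),0\bigr).
\]
\end{definition}

This BS clause set has size $O(n^2)$ and $n2^n$ ground atoms. For $\alpha\in\{0,1\}^n$, let $\alpha_{-i}$ be $\alpha$ without position $i$. Let $\mathcal G_n$ be the graph on the $n2^{n-1}$ vertices $(i,v)$ in which the atom $T_i(\alpha)$ is an edge between $(i,\alpha_{-i})$ and $(i+1,\alpha_{-(i+1)})$. Then $\gnd(N_n^\oplus)$ is the Tseitin formula of $\mathcal G_n$ in which $\chi$ is one exactly at the vertex $(1,(0,\dots,0))$. In particular, it is unsatisfiable. The graph is a cyclic butterfly network, and the next lemma is the usual routing argument for such networks~\cite{L92}.

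\begin{lemma}[Balanced Cuts] \label{lem:cuts}
The graph $\mathcal G_n$ is connected, and $e(\mathcal G_n)>2^{n-4}$.
\end{lemma}

\begin{proof}
The \emph{row} of $\alpha\in\{0,1\}^n$ is the cycle with the edges $T_1(\alpha),\dots,T_n(\alpha)$. The rows partition the edges, and each vertex lies on two rows. For $\alpha,\gamma\in\{0,1\}^n$, the edges
\[
T_i(\gamma_1,\dots,\gamma_i,\alpha_{i+1},\dots,\alpha_n)\qquad(i=1,\dots,n-1)
\]
form a path from a vertex on the row of $\alpha$ to a vertex on the row of $\gamma$. So $\mathcal G_n$ is connected. An edge determines $n$ of the $2n$ bits of $(\alpha,\gamma)$, so it is used by at most $2^n$ pairs.

Let $V'$ contain between one third and two thirds of the vertices, and suppose that at most $2^n/16$ edges leave it. At least $2|V'|/n\ge2^n/3$ rows meet $V'$, and at most $2^n/16$ rows contain a leaving edge. So at least $\frac{13}{48}2^n$ rows lie entirely inside $V'$. In the same way, at least that many lie entirely outside. For each pair of an inside row and an outside row, the path above uses a leaving edge. Hence $(13/48)^2\,4^n\le4^n/16$, which is false.
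\end{proof}

\begin{theorem}[Exponential Trails are Unavoidable] \label{theo:unavoidable}
For $n\ge3$, every refutation of $N^\oplus_n$ has trail length greater than $2^{n-4}$, whatever its multiplicity and whatever symbols its groundings use.
\end{theorem}

\begin{proof}
Call a clause \emph{aligned} if, at each argument position, either all its literals have constants, or all have the same variable and this variable occurs at no other position. The clauses of $N_n^\oplus$ are aligned. Two different literals of an aligned clause differ in sign, in predicate, or in a constant. So they remain different under every substitution. On aligned clauses, Factorize and Propagate can therefore merge only identical literals.

Consider the mgu in a Resolve step between two variable-disjoint aligned clauses. It acts on each position separately. If both clauses have a variable at a position, it identifies the two variables. If only one has a variable, it replaces that variable by a constant. So the resolvent is aligned. By induction, all conflict clauses, annotations and learned clauses of a run are aligned.

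Let a refutation have trail length $\ell$. Under its grounding, a conflict clause is false in the trail. So is an annotation, except for the propagated literal, which is itself on the trail. Each of these clauses thus has at most $\ell$ different literals after grounding, and by alignment also before grounding. Consequently, all their ground instances have at most $\ell$ different literals.

List all these ground instances, as sets of literals, in the order of the run. Those that come from Propagate, Conflict or Factorize belong to $\gnd(N_n^\oplus)$ or have been listed before. Those that come from Resolve follow from two earlier clauses by resolution and possibly weakening. The list is therefore a propositional refutation of $\gnd(N_n^\oplus)$ in which no clause has more than $\ell$ literals. Theorem~\ref{theo:bw} and Lemma~\ref{lem:cuts} give $\ell>2^{n-4}$.
\end{proof}

Over the input constants, no trail for $N_n^\oplus$ is longer than $n2^n$. So the bound is within a factor of $16n$ of the trivial upper bound.

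\section{Conclusion} \label{sec:conclusion}

The use of Factorize is irrelevant for the soundness, termination and non-redundancy results of~\cite{BSW23}, but it can determine the cost of a refutation. We have shown that
(i)~on BS clause sets, exhaustive factorization can raise the necessary trail length from a constant to an exponential and, over the input constants, the number of learned clauses from one exponential to two,
(ii)~with a function symbol, the increase in trail length has no computable bound, and
(iii)~some BS clause sets need exponentially long trails under every strategy.

Our upper bounds show that certain runs exist; we do not claim that a usual decision heuristic finds them. A short trail also does not imply a small state, since the run of Theorem~\ref{theo:short} learns clauses with $\Theta(p^2)$ literals. The lower bound on the number of learned clauses uses the $\Bit$ literals and a bound on the number of constants, whereas the bounds on the trail use neither.

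The short refutation factorizes selectively: it merges copies of a lemma but keeps the pigeons within each copy apart. It remains open whether the other extreme policy, which factorizes only when Propagate or Backtrack requires it, can be as costly as exhaustive factorization.

\end{document}
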